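# Regularized Least-Squares Regression: Hidden Kernels and Learning from an Arbitrary Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the empirical entropy condition used to analyze regularized least-squares regression forces a norm penalty to behave like a kernel norm. Suppose that the unit ball of the penalty has metric entropy $O(u^{-2\alpha})$, uniformly over all empirical $L^2$-norms. We prove that if $\alpha<1/2$, then for every $k$ the ball splits into $2^k$ pieces of diameter $O(k^{1/2-1/(2\alpha)})$ in a reproducing kernel Hilbert space whose kernel is bounded by one. The order is optimal, and the statement fails at $\alpha=1/2$. It follows that the ball has sup-norm entropy $O(u^{-2\alpha/(1-\alpha)})$ and sequential fat-shattering dimension $O(u^{-2\alpha})$. We then obtain the i.i.d. rate $n^{-1/(1+\alpha)}$ with no mixing assumption and no logarithmic factor. This rate holds for the average regret of a forecaster on arbitrary sequences, and for the in-sample error of regularized least squares with adaptively chosen covariates and martingale noise.

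*Keywords:* Regularized Least-Squares Regression, Metric Entropy, Reproducing Kernels, Dependent Data

## 1. Introduction

This paper studies what the capacity condition behind regularized least-squares regression says about the penalty itself. Farahmand and Szepesvári [1] proved that this estimator attains the i.i.d. rate, up to a logarithmic factor, on exponentially $\beta$-mixing data. Earlier analyses, such as that of Xu and Chen [2], were set in a reproducing kernel Hilbert space (RKHS). The analysis in [1] allows any penalty whose balls have polynomial entropy in all empirical $L^2$-norms. Every example given there is nevertheless Hilbertian. We ask whether the entropy condition alone produces a kernel. This matters for dependent data, because Hilbert space methods work on arbitrary sequences, whereas empirical entropy is normally exploited through independence.

Work on weaker forms of dependence has typically used other capacity conditions. Vovk [3], Gaillard and Gerchinovitz [4], and Ziemann and Tu [5] use sup-norm entropy. Rakhlin and Sridharan [6] determine the rates of online regression from the sequential complexities of [7]. Dedecker et al. [8] use bracketing for strongly mixing data. For general classes, empirical entropy gives no quantitative control of any of these [7, 9].

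On the analytic side, Schölpple and Steinwart [10] relate embeddability in an RKHS to factorization through Hilbert space, and decide it for many classical spaces. Lu et al. [11] obtain Banach space embeddings from sup-norm entropy. Steinwart [12] compares $L^2$ and $L^\infty$ approximation when the space is already an RKHS. For a general norm, the best sup-norm entropy bound that we know how to extract from earlier theory combines determinant inequalities for $s$-numbers [13] with Carl's inequality [14]. In the notation below, its exponent is $2\alpha/(1-2\alpha)$, which diverges as $\alpha\uparrow1/2$. We show that the correct exponent is $2\alpha/(1-\alpha)$.

We now describe the setting. Let $\mathcal F$ be a vector space of measurable real functions on a measurable space $\mathcal X$, and let $J$ be a norm on $\mathcal F$ with unit ball $\mathcal B$. Given $(X_t,Y_t)\in\mathcal X\times[-L,L]$ for $t\le n$, the estimate of [1] is

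$$\tilde m_n=\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac1n\sum_{t=1}^n|f(X_t)-Y_t|^2+\lambda J^2(f)\Big\},\qquad \hat m_n=T_L\tilde m_n, \tag{1}$$

where $T_L$ truncates to $[-L,L]$. For a norm, the capacity condition of [1] reads

$$\log\mathcal N_2(u,\mathcal B,x_{1:n})\le Cu^{-2\alpha}\qquad\text{for all }u>0,\ n\in\mathbb N,\ x_{1:n}\in\mathcal X^n, \tag{2}$$

where $\mathcal N_2$ is the covering number in the empirical $L^2$-norm.

Sobolev norms of order $r>d$ on a $d$-dimensional cube, including those based on $L^1$, satisfy (2) with $\alpha=d/(2r)<1/2$. Such examples come with explicit approximation schemes. Our results use only (2), and require no structure on $\mathcal X$ and no smoothness or uniform convexity of $J$.

There are two main contributions. First, for $\alpha<1/2$ we cover $\mathcal B$ by few small balls of an RKHS, with the optimal trade-off between their number and their radius (Theorem 4). The proof is a self-improvement argument that combines Pisier's regular ellipsoids [15] with an optimal design. Second, we use this cover to obtain the i.i.d. rate without mixing (Theorem 7). Both results fail for every $\alpha\ge1/2$.

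## 2. Definitions

This section fixes the notation. Throughout,

$$s=\frac1{2\alpha},\qquad \tau=s-\frac12,$$

so that $\alpha<1/2$ is equivalent to $\tau>1/2$. The letter $Q$ denotes the empirical measure of a finite sequence in $\mathcal X$, and $\|f\|_Q^2=\int f^2dQ$. We write $\|\cdot\|_n$ when the sequence is $X_1,\dots,X_n$. Unnumbered constants $c$ may change from line to line.

### 2.1. Entropy Numbers

For a seminorm $p$, a set $K$ and a real number $k>0$, let $e_k(K,p)$ be the infimum of all $u$ such that $K$ is a union of at most $2^k$ sets of $p$-diameter at most $u$. Intersecting two such covers gives

$$e_{k+l}(K,p+q)\le e_k(K,p)+e_l(K,q). \tag{3}$$

If $K$ is convex and symmetric, it contains the segment $[-f,f]$ for each $f\in K$. Hence

$$\sup_{f\in K}p(f)\le2^{k-1}e_k(K,p). \tag{4}$$

Condition (2) implies, with $C_0=2(C/\log2)^s$, that

$$e_k(\mathcal B,\|\cdot\|_Q)\le C_0k^{-s}\qquad\text{for all }Q\text{ and }k>0. \tag{5}$$

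Applying (4) and (5) to point masses shows that $\mathcal B$ is uniformly bounded.

### 2.2. Kernel Norms

**Definition 1 (Kernel norm).** *A kernel norm on a vector space of functions is an inner-product norm $p$ such that $|f(x)|\le p(f)$ for all $f$ and $x$.*

Let $\mathcal H$ be the completion of $(\mathcal F,p)$. There are vectors $\varphi(x)\in\mathcal H$ of norm at most one with $f(x)=\langle f,\varphi(x)\rangle$. Thus $\mathcal F$ is contained in the RKHS of the kernel $\langle\varphi(x),\varphi(x')\rangle$, whose norm on $\mathcal F$ is at most $p$. We write $g(x)=\langle g,\varphi(x)\rangle$ for all $g\in\mathcal H$.

If $\mathcal B$ is totally bounded in $p$, then $\mathcal H$ has a countable orthonormal basis $(g_j)$ inside $\mathcal F$. The kernel then equals $\sum_jg_j(x)g_j(x')$ and is measurable.

The next lemma is the usual addition of kernels, expressed through norms.

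**Lemma 1.** *Let $p_0,p_1,\dots$ be kernel norms on the same space, and let $w_i>0$ satisfy $\sum_iw_i\le1$. Then there is a kernel norm $p$ with $p\le w_i^{-1/2}p_i$ for every $i$.*

*Proof.* Let $p(f)^2$ be the infimum of $\sum_ip_i(f_i)^2/w_i$ over all finite decompositions $f=\sum_if_i$. As a quotient of an inner-product norm, $p$ satisfies the parallelogram law. The Cauchy–Schwarz inequality gives $|f(x)|\le\sum_ip_i(f_i)\le(\sum_ip_i(f_i)^2/w_i)^{1/2}$. One-term decompositions give the upper bounds. □

### 2.3. Sequential Prediction

A *forecaster* outputs $\hat y_t\in[-L,L]$ as a measurable function of $x_t$ and the earlier pairs $(x_i,y_i)_{i<t}$.

A *tree of depth $d$* assigns a point $x_t\in\mathcal X$ and a level $r_t\in\mathbb R$ to each sign sequence $\sigma_{1:t-1}$, for $t\le d$. It is *$u$-shattered* by $\mathcal B$ if for every $\sigma\in\{\pm1\}^d$ some $f\in\mathcal B$ satisfies $\sigma_t(f(x_t)-r_t)\ge u$ for all $t$. The *sequential fat-shattering dimension* $\operatorname{sfat}_u(\mathcal B)$ is the supremum of the depths of such trees [7]. The classical fat-shattering dimension is obtained by requiring that $(x_t,r_t)$ not depend on $\sigma$.

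## 3. Covering by Kernel Balls

In this section we construct the kernel. Two lemmas prepare the construction. The first shows that $N$ directions of a kernel norm can be exchanged for an empirical norm at a cost of $\sqrt N$. Its proof is a regularized form of the design argument of Kiefer and Wolfowitz [16]; see [17] for a related use of that argument in sup-norm approximation.

**Lemma 2 (Change of Measure).** *Let $p$ be a kernel norm on a finite-dimensional function space $E$, and let $N\in\mathbb N$. Let $P$ be an orthogonal projection of $(E,p)$ with $\dim\ker P\le N$. Then there is an empirical measure $Q$ such that*

$$\|f\|_\infty^2\le4N\|f\|_Q^2+4p(Pf)^2\qquad\text{for all }f\in E.$$

*Proof.* In orthonormal coordinates, $f(x)=f^\top\varphi(x)$ with $|\varphi(x)|\le1$. The vectors $\varphi(x)$ span $E$, since a vector orthogonal to all of them is the zero function. Put $M_Q=\int\varphi\varphi^\top dQ$. The closure $\mathcal M$ of the set of these matrices is compact and convex, and contains a positive definite matrix.

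Choose $M\in\mathcal M$ to maximize the determinant of $G=P+NM$. Then $G$ is positive definite. Differentiating $\log\det G$ as $M$ moves towards $\varphi(x)\varphi(x)^\top$ gives

$$\varphi(x)^\top G^{-1}\varphi(x)\le\operatorname{tr}(G^{-1}M)\qquad\text{for all }x. \tag{6}$$

The eigenvalues of $NG^{-1}M$ are the min–max values of the quotient $Nf^\top Mf/f^\top Gf$, so they lie in $[0,1]$. On the range of $P$, which has codimension at most $N$, this quotient is at most $Nf^\top Mf/|f|^2$. By the Courant–Fischer theorem, the $(N+j)$th largest eigenvalue of $NG^{-1}M$ is therefore at most $N$ times the $j$th largest eigenvalue of $M$. Consequently,

$$N\operatorname{tr}(G^{-1}M)\le N+N\operatorname{tr}M\le2N.$$

Together with (6) and the Cauchy–Schwarz inequality, this gives $f(x)^2\le2f^\top Gf$. Finally, choose $Q$ with $M_Q$ so close to $M$ that $G\preceq2(P+NM_Q)$. □

The second lemma shows that, once $N$ directions are removed, entropy at fine scales controls entropy at coarse scales. It rests on Pisier's theorem, quoted as Lemma 8 in the appendix. Repeatedly halving the dimension is a standard device of that theory [15].

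**Lemma 3 (Projection).** *Let $1/2<a<b$, $\rho>0$ and $N\in\mathbb N$. Let $K$ be a symmetric convex body in a finite-dimensional Euclidean space, and suppose that*

$$e_j(K,|\cdot|)\le\rho\,(N/j)^b\qquad\text{for all }j\ge N.$$

*Then there is an orthogonal projection $P$ with $\dim\ker P\le N$ such that*

$$e_k(K,|P\cdot|)\le c\rho\,(N/k)^a\qquad\text{for all }0<k\le N,$$

*where $c$ depends only on $a$ and $b$.*

*Proof.* Let $W$ be a subspace of dimension $d>N$, and let $K_W$ be the orthogonal projection of $K$ onto $W$. Put $\varepsilon=\rho(N/d)^b$. Then $K_W$ is covered by $2^d$ balls of radius $2\varepsilon$. Let $D\subset W$ be the ellipsoid that Lemma 8 assigns to $K_W$, with semi-axes $r_1\ge\dots\ge r_d$. Taking $t=1$ in that lemma, we see that $D$ is covered by at most $(2e^{C_a})^d$ balls of radius $2\varepsilon$.

Let $h=\lceil d/2\rceil$. The projection of $D$ onto its $h$ longest axes contains a ball of radius $r_h$. Comparing $h$-dimensional volumes gives $r_h^h\le(2e^{C_a})^d(2\varepsilon)^h$, and hence $r_h\le c\varepsilon$.

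Let $W'$ be the span of the $\lfloor d/2\rfloor$ longest axes, and let $\Pi$ be the orthogonal projection onto $W\ominus W'$. On $W$ we have $|\Pi f|\le r_h\|f\|_D$, where $\|\cdot\|_D$ is the norm with unit ball $D$. Lemma 8 gives $e_k(K_W,\|\cdot\|_D)\le c(d/k)^a$ for $0<k\le d$. Therefore

$$e_k(K,|\Pi\cdot|)\le c\rho\,(N/d)^b(d/k)^a\qquad\text{for }0<k\le d. \tag{7}$$

Start with $W$ equal to the whole space, and replace $W$ by $W'$ until its dimension is at most $N$. List the dimensions at which a step was taken in increasing order as $d_0,d_1,\dots$, so that $d_i\ge2^iN$. Let $\Pi_i$ be the corresponding projections. Their ranges are mutually orthogonal, and $P=\sum_i\Pi_i$ has a kernel of dimension at most $N$. If no step is needed, then $P=0$.

Put $\gamma=(b-a)/(2a)$ and $k_i=(1-2^{-\gamma})\,k\,(N/d_i)^\gamma$. Then $\sum_ik_i\le k$, and (3) and (7) yield

$$e_k(K,|P\cdot|)\le\sum_ie_{k_i}(K,|\Pi_i\cdot|)\le c\rho\,(N/k)^a\sum_i(N/d_i)^{(b-a)/2}.$$

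The last sum is bounded by a convergent geometric series. □

We can now prove the first main result.

**Theorem 4 (Covering by Kernel Balls).** *Let $J$ be a norm satisfying (2) with $0<\alpha<1/2$. There is a constant $c_0$, depending only on $\alpha$ and $C$, with the following property. For every real $k\ge1$ there is a kernel norm $p$ on $\mathcal F$ such that $\mathcal B$ is totally bounded in $p$ and is a union of at most $2^k$ sets of $p$-diameter at most*

$$c_0\,k^{\frac12-\frac1{2\alpha}}.$$

*Proof.* We consider the best possible constant on a finite-dimensional subspace and bound it by half of itself plus a fixed number. A limiting argument then removes the restriction on the dimension.

**Step 1.** Let $E\ne\{0\}$ be a finite-dimensional subspace of $\mathcal F$, and put $K=\mathcal B\cap E$. Define

$$\Lambda=\sup_{k\ge1}\ k^\tau\inf_pe_k(K,p),$$

where $p$ ranges over the kernel norms on $E$. Such norms exist because the functions in $E$ are bounded. Entropy numbers decay exponentially in finite dimension, so $\Lambda<\infty$. By (4), $\Lambda>0$.

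Since $\tau>1/2$, we can fix $a$ and $b$, depending only on $\alpha$, with $1/2<a<b<\tau$. In Steps 2 and 3 the constants $c$ depend only on $\alpha$.

**Step 2.** Fix $k\ge1$ and let $N=\lceil Ak\rceil$, where $A\ge1$ will be chosen later. For each $i\ge0$, take a kernel norm $p_i$ on $E$ with $e_{2^iN}(K,p_i)\le2\Lambda(2^iN)^{-\tau}$. Apply Lemma 1 with weights proportional to $4^{-i(\tau-b)}$ and summing to one. The resulting kernel norm $p$ satisfies $e_{2^iN}(K,p)\le c\Lambda N^{-\tau}2^{-ib}$. By monotonicity,

$$e_j(K,p)\le c\Lambda N^{-\tau}(N/j)^b\qquad\text{for all }j\ge N.$$

Lemma 3 now provides an orthogonal projection $P$ of $(E,p)$, with $\dim\ker P\le N$, such that

$$e_{k/2}(K,p(P\cdot))\le c\Lambda N^{-\tau}(N/k)^a\le c\Lambda A^{a-\tau}k^{-\tau}. \tag{8}$$

**Step 3.** By Lemma 2, there is an empirical measure $Q$ for which

$$p'(f)=\big(4N\|f\|_Q^2+4p(Pf)^2\big)^{1/2}$$

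is a kernel norm. Using (3), (5), (8) and $N\le2Ak$, we get

$$e_k(K,p')\le2\sqrt N\,C_0(k/2)^{-s}+c\Lambda A^{a-\tau}k^{-\tau}\le\big(cC_0\sqrt A+cA^{a-\tau}\Lambda\big)k^{-\tau}.$$

As $k$ was arbitrary, $\Lambda\le cC_0\sqrt A+cA^{a-\tau}\Lambda$. Choose $A$ so that $cA^{a-\tau}\le1/2$. Then $\Lambda<\Lambda_0$ for some $\Lambda_0$ that depends only on $\alpha$ and $C$.

**Step 4.** Fix $k\ge1$. For every $E$ we now have a kernel norm $p_E$ and a labeling $\chi_E:\mathcal B\cap E\to\{1,\dots,\lfloor2^k\rfloor\}$ whose classes have $p_E$-diameter at most $\Lambda_0k^{-\tau}$. By (4), $p_E\le2^k\Lambda_0J$ on $E$.

Take an ultrafilter on the finite-dimensional subspaces that contains the set $\{E:E\supset E_0\}$ for every finite-dimensional $E_0$. Let $q_k(f)$ and $\chi(f)$ be the limits of $p_E(f)$ and $\chi_E(f)$ along it. The seminorm axioms, the parallelogram law, the domination of $\|\cdot\|_\infty$ and the diameter bound all pass to the limit. Thus $q_k$ is a kernel norm on $\mathcal F$, and the classes of $\chi$ have $q_k$-diameter at most $\Lambda_0k^{-\tau}$.

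Finally, apply Lemma 1 to the norms $q_{2^ik}$, $i\ge0$, with weights $2^{-i-1}$. The resulting norm $p$ is at most $\sqrt2\,q_k$, which gives the required cover with $c_0=\sqrt2\Lambda_0$. Moreover, $e_{2^ik}(\mathcal B,p)\le2^{(i+1)/2}\Lambda_0(2^ik)^{-\tau}\to0$, so $\mathcal B$ is totally bounded in $p$. □

**Corollary 5.** *Under the conditions of Theorem 4, the following hold for $0<u\le1$, with $c$ depending only on $\alpha$ and $C$:*

*(a) $\mathcal B$ is a relatively compact subset of an RKHS with a bounded measurable kernel;*

*(b) $\log\mathcal N(u,\mathcal B,\|\cdot\|_\infty)\le c\,u^{-2\alpha/(1-\alpha)}$;*

*(c) $\operatorname{sfat}_u(\mathcal B)\le c\,u^{-2\alpha}$.*

*Proof.* Part (a) follows from Section 2.2. Part (b) follows from $\|\cdot\|_\infty\le p$ and $1/\tau=2\alpha/(1-\alpha)$.

For (c), apply Theorem 4 with $k=u^{-2\alpha}$ and pick one representative from each piece. Consider a $u$-shattered tree of depth $d$, a path $\sigma$, and a function $f\in\mathcal B$ that realizes this path. We use the classical perceptron argument. Start with $g$ equal to the representative of a piece containing $f$. At time $t$, guess that $\sigma_t$ is the sign of $g(x_t)-r_t$, breaking ties in a fixed way. After a wrong guess, add $u\sigma_t\varphi(x_t)$ to $g$.

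At a wrong guess, $\sigma_t(f(x_t)-g(x_t))\ge u$, so the update decreases $\|f-g\|_{\mathcal H}^2$ by at least $u^2$. There are therefore at most $M=c_0^2k^{-2\tau}/u^2=c_0^2k$ wrong guesses. The piece and the times of the wrong guesses determine $\sigma$. Hence

$$2^d\le2^k\sum_{j\le M}\binom dj\le2^{k+M}\sum_{j\le d}\binom dj2^{-j}=2^{k+M}(3/2)^d,$$

which gives $d\le ck$. □

**Remark 1.** Symmetry is not needed in (b) and (c). If a convex class $\mathcal C$ satisfies (2), the results apply to the norm generated by $\mathcal C-\mathcal C$. Rudelson and Vershynin [18] showed that a bound $cu^{-q}$ on the classical fat-shattering dimension, valid for all $u>0$, implies (2) with $2\alpha=q$. So for a convex class and $q<1$, such a bound on the classical dimension gives a bound of the same order on the sequential dimension.

The next proposition, proved in the appendix, shows that these results are sharp. It also locates the boundary for the mere existence of a kernel on the logarithmic scale.

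**Proposition 6.** *Write $\varepsilon_k=\sup_Qe_k(\mathcal B,\|\cdot\|_Q)$.*

*(a) For every $0<\alpha<1/2$ there is a norm satisfying (2) with $\log\mathcal N(u,\mathcal B,\|\cdot\|_\infty)\ge cu^{-2\alpha/(1-\alpha)}$ for some $c>0$ and all small $u$. Thus the orders in Theorem 4 and Corollary 5(b) are optimal.*

*(b) For any norm with $\sum_{k\in\mathbb N}\varepsilon_k<\infty$, some kernel norm is bounded on $\mathcal B$.*

*(c) There is a norm with $\varepsilon_k=O(1/(k\log k))$ for which no kernel norm is bounded on $\mathcal B$. In particular, Theorem 4 fails for every $\alpha\ge1/2$.*

## 4. Analysis of Regularized Least-Squares Estimates

We now apply Theorem 4 to regression. Inserting Corollary 5(b) into the sup-norm regret bounds of [4] would give only the rate $n^{-(1-\alpha)}$. The Hilbert structure of the pieces is what recovers $n^{-1/(1+\alpha)}$. The assumptions below parallel those of [1], with the mixing assumption replaced.

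**Assumption A1 (Martingale Noise).** There are a filtration $(\mathcal G_t)$ and a function $m$ such that $X_t$ is $\mathcal G_{t-1}$-measurable, $Y_t$ is $\mathcal G_t$-measurable, and $\mathbb E[Y_t\mid\mathcal G_{t-1}]=m(X_t)$.

**Assumption A2 (Capacity).** The penalty $J$ is a norm satisfying (2) with $0<\alpha<1/2$.

**Assumption A3 (Boundedness).** $|Y_t|\le L$ almost surely.

**Assumption A4 (Realizability).** $m\in\mathcal F$.

**Remark 2.** Assumption A1 allows the covariates to be nonstationary and to be chosen by an adversary who sees the past responses. It does require conditionally centered noise, which [1] does not. We also measure the error of $\hat m_n$ at the sample points, since there need not be a stationary distribution. The theorem below therefore complements the main theorem of [1] and does not contain it.

**Theorem 7.** *Let Assumption A2 hold, and fix $n\in\mathbb N$, $L>0$ and $0<\lambda\le1$. There are a forecaster and a constant $c_1$, the latter depending only on $\alpha$ and $C$, with the following properties.*

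*(a) For every sequence $(x_t,y_t)_{t\le n}$ in $\mathcal X\times[-L,L]$ and every $f\in\mathcal F$,*

$$\sum_{t=1}^n(\hat y_t-y_t)^2\le\sum_{t=1}^n(f(x_t)-y_t)^2+n\lambda J^2(f)+c_1L^2\lambda^{-\alpha}.$$

*(b) If Assumptions A1–A4 hold and $0<\delta<1$, then with probability at least $1-\delta$, any estimate (1) satisfies*

$$\|\hat m_n-m\|_n^2+\frac2n\sum_{t=1}^n(\hat y_t-m(X_t))^2\le4\lambda J^2(m)+\frac{4c_1L^2\lambda^{-\alpha}+16L^2\log(1/\delta)}n.$$

Suppose that $nJ^2(m)\ge1$, and take the coefficient $\lambda=[nJ^2(m)]^{-1/(1+\alpha)}$ used in [1]. The bound in (b) becomes

$$4(1+c_1L^2)\,[J^2(m)]^{\frac\alpha{1+\alpha}}\,n^{-\frac1{1+\alpha}}+\frac{16L^2\log(1/\delta)}n.$$

Likewise, (a) with $\lambda=n^{-1/(1+\alpha)}$ gives average regret $O(n^{-1/(1+\alpha)})$ against any fixed ball of $\mathcal F$.

*Proof.* The argument has three steps:

- Peel $\mathcal F$ into layers and run gradient descent on each piece of each layer. [Step 1]
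- Aggregate the resulting predictions with exponential weights. [Step 2]
- Apply the regret bound at the midpoint of $m$ and $\tilde m_n$. [Step 3]

The two algorithms are standard [19], and a two-level scheme of this kind appears in [4]. Step 3 follows the idea of converting regret bounds into confidence sets [20].

**Step 1.** Apply Theorem 4 with $k=\lambda^{-\alpha}$, and let $\pi_1,\pi_2,\dots$ be representatives of the at most $2^k$ pieces. Put

$$\kappa=c_0k^{-\tau},\qquad R_l=2^lL\sqrt{k/(n\lambda)},\qquad \eta_l=\frac{R_l\kappa}{4L\sqrt n}\qquad(l=0,1,\dots).$$

Expert $(l,j)$ starts at $g_1=R_l\pi_j$, predicts $z_t=T_Lg_t(x_t)$, and updates

$$g_{t+1}=g_t-\eta_lv_t,\qquad v_t=2(z_t-y_t)\varphi(x_t).$$

Given $f\in\mathcal F$, let $l$ be the least index with $J(f)\le R_l$. Choose $j$ so that $\|f-R_l\pi_j\|_{\mathcal H}\le R_l\kappa$. Since $|y_t|\le L$, we have $(z_t-y_t)(g_t(x_t)-z_t)\ge0$. By convexity of the square,

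$$(z_t-y_t)^2-(f(x_t)-y_t)^2\le2(z_t-y_t)(z_t-f(x_t))\le\langle v_t,g_t-f\rangle.$$

Expanding $\|g_{t+1}-f\|_{\mathcal H}^2$, summing over $t$, and using $\|v_t\|_{\mathcal H}\le4L$ gives

$$\sum_{t=1}^n\langle v_t,g_t-f\rangle\le\frac{R_l^2\kappa^2}{2\eta_l}+8\eta_lnL^2=4LR_l\kappa\sqrt n=4c_0L^2k2^l. \tag{9}$$

The last equality uses $k^{-s}=\sqrt\lambda$.

**Step 2.** Give expert $(l,j)$ the initial weight $2^{-k-l-1}$. These weights sum to at most one. After round $t$, multiply each expert's weight by $\exp(-(z_t-y_t)^2/(8L^2))$. The forecast $\hat y_t$ is the weighted average of the experts' predictions.

The map $z\mapsto\exp(-(z-y)^2/(8L^2))$ is concave on $[-L,L]$ when $|y|\le L$. By Jensen's inequality, round $t$ multiplies the total weight by at most $\exp(-(\hat y_t-y_t)^2/(8L^2))$. The forecaster's total loss thus exceeds that of expert $(l,j)$ by at most $8L^2(k+l+1)\log2\le12L^2k2^l$.

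By (9), the regret against $f$ is at most $c_2L^2k2^l$, where $c_2=4c_0+12$. If $l\ge1$, then $n\lambda J^2(f)\ge L^2k4^{l-1}$, while $c_22^l\le4^{l-1}+c_2^2$. If $l=0$, we use $c_2\le c_2^2$. This proves (a) with $c_1=c_2^2$.

**Step 3.** Put $\xi_t=Y_t-m(X_t)$ and $\Delta_t=\hat y_t-m(X_t)$. The variable $\Delta_t$ is $\mathcal G_{t-1}$-measurable. By Hoeffding's lemma,

$$\exp\Big(\theta\sum_{i\le t}\Delta_i\xi_i-\frac{\theta^2L^2}2\sum_{i\le t}\Delta_i^2\Big)$$

is a supermartingale. Take $\theta=1/(2L^2)$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t(\hat y_t-Y_t)^2-\sum_t\xi_t^2=\sum_t\Delta_t^2-2\sum_t\Delta_t\xi_t\ge\frac12\sum_t\Delta_t^2-4L^2\log\frac1\delta. \tag{10}$$

Let $\Phi(f)=\sum_t(f(X_t)-Y_t)^2+n\lambda J^2(f)$. The parallelogram law, the convexity of $J^2$, and the inequality $\Phi(\tilde m_n)\le\Phi(m)$ give

$$\Phi\Big(\frac{m+\tilde m_n}2\Big)\le\Phi(m)-\frac n4\|\tilde m_n-m\|_n^2.$$

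Part (a) holds for all $f$ simultaneously, so it applies to this midpoint. Combining it with (10), we obtain

$$\frac n4\|\tilde m_n-m\|_n^2+\frac12\sum_t\Delta_t^2\le n\lambda J^2(m)+c_1L^2\lambda^{-\alpha}+4L^2\log\frac1\delta.$$

Since $|m(X_t)|\le L$, truncation does not increase the first term. This proves (b). □

**Remark 3.** The risk used in [1] can also be bounded without mixing. Write $\hat y_t=\hat f_t(X_t)$, where $\hat f_t$ depends on the earlier pairs, and let $\bar m_n=\frac1n\sum_t\hat f_t$. In addition to A1–A4, suppose that the law of $X_t$ given the earlier pairs dominates $\rho\mu$, for a probability measure $\mu$ and some $\rho>0$. Taking expectations in (a) with $f=m$ and using Jensen's inequality gives

$$\mathbb E\int|\bar m_n-m|^2d\mu\le\frac1\rho\Big(\lambda J^2(m)+\frac{c_1L^2\lambda^{-\alpha}}n\Big).$$

The i.i.d. case has $\rho=1$. The order of the regret therefore cannot be improved for any class whose i.i.d. minimax rate is $n^{-1/(1+\alpha)}$; see [21] for such classes.

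**Remark 4.** The classical bisection example (see [7]) shows that both parts of Theorem 7 fail for $\alpha\ge1/2$. On $[0,1]$, let $J(f)=|f(0)|+\operatorname{TV}(f)$. Uniformly bounded monotone functions have $L^2(Q)$-entropy $O(1/u)$, uniformly in $Q$ [22, Theorem 2.7.5]. Hence (2) holds for every $\alpha\ge1/2$.

Let the $Y_t$ be independent uniform signs, so that $m=0$ and $L=1$. Starting from $[0,1]$, let $X_t$ be the midpoint of the current interval. Keep the left half if $Y_t=1$, and the right half otherwise. Then some $\pm1$-valued threshold function $f$, with $J(f)=3$, interpolates the data. Every forecaster has expected regret at least $n$ against $3\mathcal B$. Moreover, the minimum in (1) is at most $9\lambda$, so $\|\hat m_n-m\|_n\ge1-3\sqrt\lambda$.

## 5. Conclusions

For a norm penalty, the capacity condition of [1] forces a kernel structure exactly when $\alpha<1/2$. In that range it controls the sup-norm entropy with the sharp exponent $2\alpha/(1-\alpha)$, and the sequential fat-shattering dimension with no change of exponent. As a result, arbitrary sequences can be predicted at the i.i.d. rate.

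Several questions remain. Our kernel is not explicit, and the forecaster uses exponentially many experts per layer, so an efficient version would be valuable. We do not know whether the estimate (1), recomputed at each step, attains the same one-step-ahead error as the forecaster. Finally, $\alpha<1/2$ enters the main estimate through the restriction $a>1/2$ in Lemma 3. This suggests that geometric assumptions on $J$ could extend the results to larger $\alpha$.

## Appendix A.

This appendix proves Proposition 6 and states the theorem used in Lemma 3.

*Proof of Proposition 6.* (a) Let $\mathcal X=\{\pm1\}^{\mathbb N}$, $f_\theta(x)=\sum_j\theta_jx_j$ and $J^2(f_\theta)=\sum_jj^{2s}\theta_j^2$. For any $Q$, the singular values of the inclusion $\mathcal F\to L^2(Q)$ satisfy

$$k\sigma_{2k}^2\le\sum_{j>k}\sigma_j^2\le\sum_{j>k}j^{-2s}\le ck^{1-2s}.$$

The image of $\mathcal B$ is thus an ellipsoid with semi-axes $O(j^{-s})$. Its entropy is $O(u^{-1/s})$ [14], which is (2).

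On the other hand, $\|f_\theta\|_\infty=\|\theta\|_1$, and $\mathcal B$ contains $f_\theta$ for all $\theta\in\{\pm d^{-s-1/2}\}^d$. By the Varshamov–Gilbert bound, at least $e^{d/8}$ of these vectors differ pairwise in at least $d/4$ coordinates. The corresponding functions are $d^{-\tau}/2$-separated in the sup-norm, which proves the claim.

(b) We use trace duality and a determinant estimate, in the spirit of [23]. By (4), $\mathcal B$ is uniformly bounded. By the limiting argument in Step 4 of Theorem 4, it suffices to give a uniform bound on finite-dimensional subspaces $E$.

Write $f(x)=f^\top\varphi(x)$ in any coordinates on $E$. Define $\mathcal M$ as in Lemma 2, put $K=\mathcal B\cap E$, and let $\mathcal S=\operatorname{conv}\{ff^\top:f\in K\}$. The function $\operatorname{tr}(G\Sigma)+\operatorname{tr}(G^{-1}M)$ is convex in $G\succ0$ and linear in $(\Sigma,M)$. Its infimum over $G$ is $2\sum_k\sigma_k$, where the $\sigma_k$ are the singular values of $M^{1/2}\Sigma^{1/2}$. The minimax theorem gives

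$$\inf_{G\succ0}\Big[\sup_{f\in K}f^\top Gf+\sup_x\varphi(x)^\top G^{-1}\varphi(x)\Big]=2\max_{\Sigma\in\mathcal S,\,M\in\mathcal M}\sum_k\sigma_k. \tag{A.1}$$

Fix $\Sigma$, $M$ and $k\le\dim E$. Let the columns of $U$ be the $k$ leading left singular vectors of $M^{1/2}\Sigma^{1/2}$, and put $R=U^\top M^{1/2}$. If $f_1,\dots,f_k\in K$ are independent with second moment $\Sigma$, then

$$\mathbb E\det(Rf_1,\dots,Rf_k)^2=k!\det(R\Sigma R^\top)\ge k!\,\sigma_k^{2k}.$$

So $RK$ contains a cross-polytope of volume at least $2^k\sigma_k^k/\sqrt{k!}$. Since $|Rf|^2\le f^\top Mf$ and $M$ is a limit of matrices $M_Q$, we also have $e_k(RK,|\cdot|)\le\varepsilon_k$. Hence $\operatorname{vol}(RK)\le(c\varepsilon_k/\sqrt k)^k$, and it follows that $\sigma_k\le c\varepsilon_k$.

Take $G$ nearly optimal in (A.1). Then $p(f)^2=f^\top Gf\cdot\sup_x\varphi(x)^\top G^{-1}\varphi(x)$ defines a kernel norm, and $p\le c\sum_k\varepsilon_k$ on $K$.

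(c) On the circle $\mathbb R/\mathbb Z$, put $\|g\|_{BV}=\|g\|_\infty+\operatorname{TV}(g)$. Let $J(f)$ be the infimum of $\sup_i\|g_i\|_{BV}$ over all representations $f=\sum_{i\ge1}i^{-2}g_i$ in which $g_i$ is a trigonometric polynomial of degree at most $2^i$. Let $\mathcal F=\{J<\infty\}$.

For large $k$, split each representation of an element of $\mathcal B$ at $2^i\le\sqrt k$. The heads form a uniformly bounded set of dimension $O(\sqrt k)$, whose entropy number $e_{k/2}$ is $O(e^{-c\sqrt k})$. The tails have $BV$-norm $O(1/\log k)$. By the entropy bound in Remark 4, their entropy number $e_{k/2}$ is $O(1/(k\log k))$. Adding the two covers gives $\varepsilon_k=O(1/(k\log k))$.

Now let $g_i$ be the Fejér mean of degree $2^i$ of the sawtooth function $\sum_j\sin(2\pi jx)/j$. These means have uniformly bounded $BV$-norms. The resulting $f\in\mathcal F$ is continuous, its translates have the same norm $J$, and its Fourier coefficients satisfy $|\hat f(j)|\ge c/(j\log j)$ for $j\ge2$.

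Suppose that a kernel norm were bounded on $\mathcal B$. Then $f(x-y)=\langle\psi(y),\varphi(x)\rangle$ with uniformly bounded vectors. On a grid of $N$ equally spaced points, the circulant matrix $(f(x-y)/N)$ would have trace norm bounded independently of $N$. Its eigenvalues are Riemann sums for the coefficients $\hat f(j)$. Letting $N\to\infty$ would give $\sum_j|\hat f(j)|<\infty$, a contradiction. The last assertion of (c) follows from (4). □

**Lemma 8 (Pisier [15, Chapter 7]).** *For every $a>1/2$ there is a constant $C_a$ with the following property. For every symmetric convex body $K\subset\mathbb R^d$ there is a centered ellipsoid $D$ such that*

$$\max\{N(K,tD),\,N(D,tK)\}\le\exp\big(C_a\,d\,t^{-1/a}\big)\qquad\text{for all }t\ge1.$$

*Here $N(U,V)$ is the least number of translates of $V$ that cover $U$.*
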